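# The Price of One Diameter per Link in a Looped Water Distribution Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the split-pipe model of water network design, a link may be assembled from segments of several commercial diameters. We ask how much is lost, in the worst case, if every link must have a single diameter. We consider networks with one source and $n$ nodes on level terrain, a common minimum head at the nodes, a fixed finite catalog of at least two diameters, and head losses proportional to the power $e$ of the flow. For every $e>1$, which includes the smooth and the rough flow laws, the required source head can grow by a factor of order $\min\{n,\log R\}$, and by no more. Here $R$ is the ratio of the total demand to the smallest positive demand. In particular, the worst-case factor is linear in $n$, even for planar networks and however fine the catalog. For $e=1$, the worst-case factor is of order $\log n$, and a polynomial-time rounding procedure attains this order. The same orders hold for the total cost of pipes and source head.

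**Key words:** Water distribution systems, split-pipe design, discrete pipe sizing, integrality gap.

## 1. Introduction

The least-cost design of a water distribution network is commonly modeled in one of two ways. In the *split-pipe* model, used by Alperovits and Shamir (1977), the variables are the lengths of the segments of each commercial diameter within each link. In the *single-diameter* model, one diameter is chosen per link. The latter problem is NP-hard (Yates *et al.*, 1984), and has been treated by heuristics (Savic and Walters, 1997) and by mixed-integer nonlinear programming (Bragalli *et al.*, 2012; Tasseff *et al.*, 2020).

Sherali and Smith (1997) solve the split-pipe model to global optimality by a Reformulation-Linearization Technique (RLT). Their model prices both the pipes and an added head at the source, and they run it with the flow exponents 1.852 and 2. Every optimal design in their tables splits several of the eight links. This suggests a question about the model itself: *how much can the segments be worth, and does the answer depend on the exponent?*

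The available evidence suggests that they are worth little. On the two-loop test network, the split-pipe optimum of \$403,386 is within about 4% of the single-diameter design of cost \$419,000 found by Savic and Walters (1997). Under the usual cost assumptions, a link needs only two adjacent diameters (Fujiwara and Dey, 1987). In a tree, the smaller one can then be replaced by the larger without any loss of pressure. For gas networks, Lenz and Schwarz (2016) compare continuous and discrete expansion models computationally. We know of no worst-case analysis of the gap for looped networks.

The present paper determines the order of this gap for single-source networks on level terrain with minimum-head requirements. For every exponent $e>1$ and every finite catalog of at least two diameters, there are planar $n$-node networks in which *each* single-diameter design needs $\Omega(n)$ times the source head of a split-pipe design. This order is the largest possible. For the linear law $e=1$, the worst case is only $\Theta(\log n)$. The linear growth requires widely spread demands, and we determine the dependence on this spread as well.

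The closest earlier work concerns random walks. Following Benjamini (1991), Ding and Peres (2013) and Hermon and Peres (2018) show that bounded changes of conductances can alter mixing times by unbounded factors, because a small bias accumulates over many layers. We borrow this mechanism. In those constructions, however, the harmful change is chosen by the adversary. Here the designer chooses the diameters of all links, and every choice must fail. We achieve this with a six-link subnetwork in which the head loss at one node has a strict minimum between two commercial diameters. No such subnetwork exists when $e=1$.

Section 2 formulates the model, and Section 3 derives the upper bounds. Section 4 constructs the subnetwork just mentioned. Section 5 amplifies its effect and proves the main results, and Section 6 concludes.

## 2. Model Formulation

We use the following notation.

- $(N,A)$: a connected undirected network with $n=|N|\ge2$ nodes and a source $s$.
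- $b_i\ge 0$: the demand at node $i$, where $b_s=0$ and $b\ne0$.
- $R$: the *demand spread*, $\sum_i b_i/\min\{b_i:b_i>0\}$.
- $L_a>0$: the length of link $a$.
- $\rho_1>\dots>\rho_K>0$, with $K\ge2$: the resistances per unit length of the catalog diameters, from the smallest diameter to the largest.
- $e\ge1$: the flow exponent. We put $\sigma=1/e$ and $\psi(t)=\operatorname{sgn}(t)|t|^\sigma$.

A flow $Q$ through a link of resistance $r_a$ loses the head $r_aQ^e$. A *split-pipe design* may give $r_a$ any value in $[L_a\rho_K,L_a\rho_1]$. A *single-diameter design* must take $r_a\in\{L_a\rho_1,\dots,L_a\rho_K\}$. We describe a design by its conductances $g_a=r_a^{-\sigma}$. By choosing $L_a$, we can prescribe either the largest or the smallest conductance available to a link.

For $w\in\mathbb R^N$, let
$$I_i(w)=\sum_{j:\,ij\in A}g_{ij}\,\psi(w_i-w_j).$$
This is the net inflow at $i$ when the head at each node $j$ lies $w_j$ below the source head. The *head losses* $u$ of a design solve
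$$u_s=0,\qquad I_i(u)=b_i\quad(i\ne s). \tag{1}$$
These are the optimality conditions of a strictly convex, coercive minimization problem, so they have a unique solution (cf. Collins *et al.*, 1978). The same holds if values are prescribed at several nodes and the demands have arbitrary signs.

On level terrain, the source must be raised by
$$h(g)=\max_i u_i$$
above the minimum head required at the nodes. Let $h^{\rm sp}$ and $h^{\rm sd}$ be the minima of $h(g)$ over split-pipe and single-diameter designs, respectively. For a fixed catalog, define
$$\Gamma_e(n,R)=\sup\frac{h^{\rm sd}}{h^{\rm sp}},$$
the supremum being over networks with at most $n$ nodes and demand spread at most $R$. We write $\Gamma_e(n)$ when the spread is unrestricted. For a tree the ratio is 1, since the flows do not depend on the design.

We shall repeatedly use the standard comparison principle.

**PROPOSITION 1.** *Let $Z$ be a set of nodes, each joined by a path to a node outside $Z$. If $w\le w'$ outside $Z$, and $I_i(w)\le I_i(w')$ for all $i\in Z$, then $w\le w'$ everywhere.*

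*Proof.* Otherwise $w-w'$ has a positive maximum, attained on a set $X\subseteq Z$. Some $i\in X$ has a neighbor outside $X$. Then $w_i-w_j\ge w'_i-w'_j$ for all neighbors $j$, strictly for at least one. Hence $I_i(w)>I_i(w')$, a contradiction. □

In particular, the head losses are nonnegative, and are nondecreasing in the demands.

## 3. Single-Diameter Designs with Guaranteed Head Losses

We first bound the harm that enlarging pipes can do. The proof uses two classical devices. The first is a cut argument of the kind used for Braess's paradox (Roughgarden, 2006), and the second is the truncation method of Stampacchia (1965).

**PROPOSITION 2.** *Let $e\ge1$, and let $g'\ge g$ be two designs. Then*
$$h(g')\le \min\{\,n-1,\ 2^e(1+\log_2R)\,\}\;h(g).$$
*In particular, this bound holds when $g'$ uses the largest diameter in every link.*

*Proof.* Let $u$ and $u'$ be the respective head losses, and put $h=h(g)$. Let $t_1<t_2$ be consecutive values taken by $u'$, and let $X=\{i:u'_i\ge t_2\}$. Summing (1) over $X$ for each design gives
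$$(t_2-t_1)^\sigma\sum_{a\in\partial X}g'_a\ \le\ \sum_{i\in X}b_i\ \le\ h^\sigma\sum_{a\in\partial X}g_a ,$$
where $\partial X$ is the set of links leaving $X$. Thus $t_2-t_1\le h$. Since $u'$ takes at most $n$ values, the least being 0, we get $h(g')\le(n-1)h$.

For the second bound, let $\nabla_a w$ be the difference of $w$ along the arbitrarily oriented link $a$, and put $E(w)=\sum_ag_a|\nabla_aw|^{1+\sigma}$. Let $S(t)$ be the total demand of the nodes with $u'_i\ge t$. Put $\ell=2^eh$, fix $t\ge0$, and define $\chi=\min\{(u'-t)^+,\ell\}$. Summation by parts gives
$$E(\chi)\le\sum_ag'_a\,\psi(\nabla_au')\,\nabla_a\chi=\sum_ib_i\chi_i\le\ell\,S(t).$$

Let $v$ be the head losses under $g$ when only the demands at nodes with $u'_i\ge t+\ell$ are retained. By Proposition 1, $0\le v\le h$, so summation by parts gives $E(v)\le h\,S(t+\ell)$. By Hölder's inequality,
$$\ell\,S(t+\ell)=\sum_ag_a\,\psi(\nabla_av)\,\nabla_a\chi\le E(v)^{\sigma/(1+\sigma)}E(\chi)^{1/(1+\sigma)}.$$
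Combining these estimates yields $S(t+\ell)\le(h/\ell)^\sigma S(t)=S(t)/2$.

The set on which $u'$ is maximal has positive net inflow, so it contains a positive demand. Therefore $\lfloor h(g')/\ell\rfloor\le\log_2R$, which gives the claim. □

For the linear law, we can do much better by rounding some links down. The procedure below uses a pessimistic estimator in the sense of Raghavan (1988). The estimator is built from the exponential moment of Khas'minskii's (1959) lemma. The argument also uses the monotonicity of a linear network in each single conductance, which is familiar from worst-case circuit analysis (Brayton *et al.*, 1977).

**PROPOSITION 3.** *Let $e=1$, and let $g$ be a split-pipe design. With polynomially many arithmetic operations, each conductance can be rounded to an adjacent catalog value so that the resulting design $g'$ satisfies $h(g')\le 2\ln n\cdot h(g)$.*

*Proof.* Let $\Lambda$ be the weighted Laplacian with the row and column of $s$ deleted, so that $u=\Lambda^{-1}b$. Fix $\lambda=1/(2h(g))$, and put $D=\operatorname{diag}(b)$ and $M=\Lambda-\lambda D$. Call a design *admissible* if its matrix $M$ is positive definite. For such a design, define
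$$f=\lambda M^{-1}b,\qquad \Phi=\mathbf 1^{T}f .$$
A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Hence $f\ge0$ for every admissible design.

For the given design, the nonnegative matrix $B=\lambda\Lambda^{-1}D$ has row sums $\lambda u_i\le1/2$. It is similar to $\lambda\Lambda^{-1/2}D\Lambda^{-1/2}$, so the design is admissible. Moreover, $f=\sum_{k\ge1}B^k\mathbf 1\le\mathbf 1$, and so $\Phi\le n-1$.

We now round the links one at a time, preserving admissibility and never increasing $\Phi$. Consider a link whose conductance is not a catalog value, and let $\zeta$ be its incidence vector. Adding $t$ to its conductance replaces $M$ by $M+t\zeta\zeta^T$. This matrix is positive definite exactly when $t>-1/\nu$, where $\nu=\zeta^TM^{-1}\zeta>0$. In that range, the Sherman–Morrison formula gives
$$\Phi(t)=\Phi(0)-\frac{\beta t}{1+\nu t},\qquad \beta=\lambda\,(\mathbf 1^TM^{-1}\zeta)(\zeta^TM^{-1}b). \tag{2}$$

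If $\beta\ge0$, round the conductance up. If $\beta<0$, round it down. In the latter case, the required $t$ exceeds $-1/\nu$. Otherwise we could let $t\downarrow-1/\nu$ through admissible designs with positive conductances, and (2) would give $\Phi(t)\to-\infty$, contradicting $f\ge0$. In both cases, the new design is admissible and $\Phi$ has not increased.

For the final design $g'$, we have $I_i(f)=\lambda b_i(1+f_i)$ for $i\ne s$, where $f_s=0$. Put $w=\ln(1+f)$. Concavity of the logarithm gives $w_i-w_j\ge(f_i-f_j)/(1+f_i)$, so $I_i(w)\ge\lambda b_i$. By Proposition 1,
$$\lambda\,h(g')\le\max_iw_i\le\ln(1+\Phi)\le\ln n. \qquad\square$$

## 4. Design of a Cell That Requires a Split Link

A *cell* is a network without demands that has two terminals $v^-$ and $v^+$. Some of its interior nodes are designated as *outputs*. Its *standard state* under a design is the solution of $I_i(u)=0$ at the interior nodes, with $u_{v^-}=0$ and $u_{v^+}=1$.

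**PROPOSITION 4.** *For $e>1$, there is a cell with three interior nodes and one output that has the following properties. For $e=1$, there is such a cell with four interior nodes and two outputs.*

(i) *Under some split-pipe design, every output has a standard value below $1/2$.*

(ii) *Under every single-diameter design, some output has a standard value above $1/2$.*

*Under all these designs, the interior standard values lie in $(0,1)$.*

*Proof.* Begin with a path $v^+,x,y,v^-$, called the *spine*. Its links have lengths $3\rho_1/\rho_K$, $1$, $1$, and we denote their resistances by $r^+,r,r^-$. On the bare spine, the three links carry the same flow, so for every exponent
$$u_x=1-\frac{r^+}{r^++r+r^-},\qquad u_y=\frac{r^-}{r^++r+r^-}.$$
Since $r^+\ge3\rho_1$ and $r,r^-\le\rho_1$, we have $0<u_y<u_x\le2/5$.

For fixed $r$, both values are smallest when $r^+$ takes its largest value $\alpha^+$ and $r^-$ takes its smallest value $\alpha^-$. They then equal
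$$X(z)=1-\alpha^+z,\qquad Y(z)=\alpha^-z,\qquad\text{where } z=1/(\alpha^++r+\alpha^-).$$
Let $z_k$ correspond to $r=\rho_k$. Let $z^*$ correspond to a resistance $r^*\in(\rho_K,\rho_1)$ that is not in the catalog. The split-pipe design in (i) uses $\alpha^+,r^*,\alpha^-$ on the spine.

We attach the outputs by links whose conductances are proportional to a small parameter $\delta$. Fix the diameters and segment proportions of all links, and let $\delta\to0$. The standard values stay in $[0,1]$ by Proposition 1. Any limit point satisfies the equations of the bare spine, together with the output equations divided by $\delta$. These equations have a unique solution, whose interior values lie in $(0,1)$.

Only finitely many designs are involved, so it suffices to prove (i) and (ii) in this limit. There, an output lies below $1/2$ if its net inflow at the trial value $1/2$ is positive. It lies above $1/2$ if that inflow is negative.

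*Case $e>1$.* Join one output $o$ to $x$, $y$ and $v^+$. On $[z_1,z_K]$, consider
$$F(z)=\gamma_1\left(\tfrac12-X(z)\right)^\sigma+\gamma_2\left(\tfrac12-Y(z)\right)^\sigma .$$
The first term has a positive derivative and the second a negative one, so we can choose $\gamma_1,\gamma_2>0$ with $F'(z^*)=0$. Since $\sigma<1$, the function $F$ is strictly concave. Hence we can choose $\gamma_0>0$ with
$$\max_kF(z_k)<\gamma_0\,2^{-\sigma}<F(z^*). \tag{3}$$
Select the lengths so that $ox$ and $oy$ have *largest* conductances $\delta\gamma_1$ and $\delta\gamma_2$, and $ov^+$ has *smallest* conductance $\delta\gamma_0$. The split-pipe design uses these extreme values.

Under this design, the trial inflow at $o$, divided by $\delta$, is $F(z^*)-\gamma_02^{-\sigma}>0$. Under any single-diameter design with $r=\rho_k$, we have $X(z_k)\le u_x<1/2$ and $Y(z_k)\le u_y<1/2$. The same quantity is then at most $F(z_k)-\gamma_02^{-\sigma}<0$.

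*Case $e=1$.* Since $X$ decreases and $Y$ increases, we can choose
$$X(z^*)<\bar X<\min_{z_k<z^*}X(z_k),\qquad Y(z^*)<\bar Y<\min_{z_k>z^*}Y(z_k).$$
Join an output $o_1$ to $x$ by a link of largest conductance $\delta/(\frac12-\bar X)$, and to $v^+$ by a link of smallest conductance $2\delta$. Join an output $o_2$ to $y$ and $v^+$ in the same way, using $\bar Y$. The split-pipe design again uses the extreme values.

For any design, the trial inflow at $o_1$, divided by $\delta$, is at most
$$\frac{1/2-u_x}{1/2-\bar X}-1,$$
with equality for the split-pipe design. The analogous statement holds at $o_2$. Both trial inflows are therefore positive for the split-pipe design. A single-diameter design has $u_x>\bar X$ or $u_y>\bar Y$, so one of its trial inflows is negative. □

**REMARK 1** (*Role of the Exponent*). When $e=1$, the Sherman–Morrison formula shows that each standard value is monotone in each conductance. Its minimum is therefore attained by a single-diameter design, and no cell with one output can satisfy (i) and (ii). This is why the two cases of our main result differ.

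We need a version of Proposition 4 that leaves some slack. In the next statement, $I_i$ counts only the links of the cell.

**PROPOSITION 5.** *For the cell of Proposition 4, there are constants $\gamma\in(0,1/10]$ and $\eta>0$ such that the following hold for all $p<q$, with $\Delta=q-p$.*

(a) *Under the split-pipe design, the interior nodes can be given values in $[p,q]$ such that every output is at most $p+(\frac12-\gamma)\Delta$. Moreover, $I_i\ge\eta\Delta^\sigma$ at every interior node whenever the values at $v^-$ and $v^+$ are at most $p$ and $q$, respectively.*

(b) *Under each single-diameter design, the interior nodes can be given values in $[p,q]$ such that some output is at least $p+(\frac12+\gamma)\Delta$. Moreover, $I_i\le-\eta\Delta^\sigma$ at every interior node whenever the values at $v^-$ and $v^+$ are at least $p$ and $q$, respectively.*

*Proof.* Take $p=0$ and $q=1$. Solve the cell with demand $\eta$ at every interior node in case (a), and with demand $-\eta$ in case (b). As $\eta\to0$, these solutions remain bounded by Proposition 1, and by uniqueness they converge to the standard states. There are finitely many designs, so suitable $\eta$ and $\gamma$ exist. The map $w\mapsto p+\Delta w$ multiplies all inflows by $\Delta^\sigma$. Finally, $I_i$ is nonincreasing in the terminal values. □

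## 5. Amplification and the Worst-Case Gap

We now combine many cells into one network. Informally, a random walk moves between levels $0,1,2,\dots$, and is charged one unit at each visit to level 0. Under the split-pipe design it drifts away from level 0, while under a single-diameter design it drifts back. Deep levels are renewed only rarely, which keeps the number of cells linear in the number of rounds. The proof uses only Proposition 1.

Throughout, *constants* depend only on $e$ and the catalog. With $\gamma$ as in Proposition 5, put
$$\theta=\frac{1/2-\gamma}{1/2+\gamma}\in\left[\tfrac23,1\right),$$
and fix $\mu\in(1,1/\theta)$. Define
$$\kappa=(\mu-1)\left[(\tfrac12+\gamma)-(\tfrac12-\gamma)\mu\right],\qquad \varepsilon=\frac{\kappa}{2\mu^2},\qquad P_j=\lceil\mu^j\rceil .$$
Then $\mu<3/2$, $0<\varepsilon\le1/20$, $P_0=1$, $P_1=2$, and $P_j\le2\mu^j$.

### Construction of the Network

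*Initialization Step.* Fix an integer $T\ge1$ and a parameter $\tau\in(0,1/4]$. Let $J$ be the least index with $P_J>T$. Create copies $s_1,\dots,s_J$ of the source, to be merged at the end. Declare $s_j$ to be the *current node* of level $j$, created at time 0.

*Update Step.* At each time $t=1,\dots,T$, update, in increasing order, all levels $j<J$ for which $P_j$ divides $t$. Number the updates consecutively. Update number $m$ adds one of the following *blocks*.

- If $j=0$, add one node with demand $2\tau^m$. Join it to the current node of level 1 by a link of largest conductance $\tau^m$. The new node becomes the current node of level 0.
- If $j\ge1$, add a copy of the cell with all conductances multiplied by $\tau^m$. Its terminals $v^+$ and $v^-$ are the current nodes of levels $j-1$ and $j+1$, respectively. Its output becomes the current node of level $j$.

*Branching Step (only for $e=1$).* After a cell is added, carry out the rest of the construction twice, once with each of its two outputs as the current node.

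The number of updates along any branch is at most
$$\bar m=T\sum_{j\ge0}\mu^{-j}=\frac{\mu T}{\mu-1}.$$
We record three further facts.

First, whenever a current node of level $j$ is used at time $t$, it was created at a time in $[t-P_j,t]$.

Second, consider a node created by update $m$ at level $j$. Apart from the links of its own block, it receives only *later links*, which belong to blocks of level $j\pm1$. At most $2^{m'-m}$ blocks with number $m'>m$ are attached to it. Hence, under any design, its later links have total conductance at most
$$G\sum_{m'>m}2^{m'-m}\tau^{m'}\le4G\tau^{m+1}. \tag{4}$$
Here the constant $G\ge1$ bounds the total conductance of the cell.

Third, for $e>1$ the network is planar. Place the source copies on a line, and keep the current nodes in order on the outer face above this line. Draw each new cell as an arch over the current node that it replaces, with its output on top. Draw each new level-0 node to the left of its neighbor. The source copies can then be merged below the line.

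**PROPOSITION 6.** *There are constants $U_0$ and $\tau_0>0$ such that the following holds. Take $\tau=\tau_0$ if $e>1$, and $\tau=\tau_0/T$ if $e=1$. Then the network above satisfies*
$$h^{\rm sp}\le U_0\qquad\text{and}\qquad h^{\rm sd}\ge\varepsilon T-1 .$$

*Proof.* *The split-pipe bound.* Use the split-pipe design of Proposition 4 in every cell, and the largest diameter in every level-0 block. Put $U_0=3^e/(1-\theta)$ and $U_j=U_0\theta^j$. We assign values $w$ as follows.

- The source copy $s_j$ receives $U_j$.
- Every level-0 node receives $U_0$.
- A cell of level $j$ receives the values of Proposition 5(a), with $p=U_{j+1}$ and $q=U_{j-1}$.

Since $\theta/(1+\theta)=\frac12-\gamma$, we have $p+(\frac12-\gamma)(q-p)=U_j$. Thus every current node of level $j$ has a value at most $U_j$, and the terminal conditions of Proposition 5(a) hold for all cells.

Consider a node created by update $m$ at level $j$. If $j\ge1$, its own block supplies an inflow of at least
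$$\tau^m\eta\,[U_0\theta^{j-1}(1-\theta^2)]^\sigma.$$
If $j=0$, its own link supplies at least $\tau^m\psi(U_0-U_1)=3\tau^m$. In either case, this inflow exceeds the demand by at least $c_1\tau^m\theta^{j\sigma}$, for a constant $c_1>0$.

Both ends of any later link at this node have values in $[0,U_0\theta^{j-2}]$. By (4), the later links change the inflow by at most $4G\tau^{m+1}(U_0\theta^{j-2})^\sigma$. Hence $I_i(w)\ge b_i$ at all nodes other than the source copies, provided that $\tau$ is below a constant. As $w\ge0$ at the source copies, Proposition 1 gives $u\le w\le U_0$.

*The single-diameter bound.* Fix any single-diameter design, and put $W_j(t)=\varepsilon t-\mu^j$. We assign values $w$ in the order of the updates, maintaining the following invariant:
$$\text{a current node of level } j \text{ created at time } t \text{ has a value at least } W_j(t). \tag{5}$$
The source copy $s_j$ receives $W_j(0)=-\mu^j$.

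A level-0 node created at time $t$ receives $W_0(t)$. By (5), its neighbor of level 1 has a value at least $\varepsilon(t-2)-\mu$. The value of the new node exceeds this by at most $2\varepsilon+\mu-1\le1$. Its own link therefore supplies at most $\tau^m$, which is $\tau^m$ less than its demand.

A cell of level $j$ created at time $t$ receives the values of Proposition 5(b), with
$$p=\varepsilon(t-P_{j+1})-\mu^{j+1},\qquad q=\varepsilon(t-P_{j+1})-\mu^{j-1}.$$
The terminal conditions hold by (5), because $P_{j-1}\le P_{j+1}$. Some output then has a value at least
$$p+(\tfrac12+\gamma)(q-p)=W_j(t)+\kappa\mu^{j-1}-\varepsilon P_{j+1}\ge W_j(t),$$
where we used $\varepsilon P_{j+1}\le2\varepsilon\mu^{j+1}=\kappa\mu^{j-1}$. If $e=1$, we continue only along the branch of this output. Thus (5) is maintained.

Let $Z$ be the set of nodes in the blocks that have received values. At a node of $Z$ created by update $m$ at level $j$, the inflow from its own block falls short of its demand by at least
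$$c_2\,\tau^m\mu^{j\sigma}, \tag{6}$$
for a constant $c_2>0$. For cells, this follows from $q-p=\mu^{j-1}(\mu^2-1)$. Also, every value assigned in a block of level $i$ at time $t$ lies in
$$[\,\varepsilon t-2\mu^{i+1},\ \varepsilon t\,]. \tag{7}$$

It remains to control the later links. Suppose first that $e>1$, so that $Z$ contains all nodes except the source copies. A node of level $j$ created at time $t$ receives later links only at times in $[t,t+P_j]$. By (7), the values at the two ends of such a link differ by at most
$$2\mu^{j+2}+\varepsilon P_j\le3\mu^{j+2}.$$
By (4), the later links contribute at most $4G\tau^{m+1}(3\mu^{j+2})^\sigma$. This is less than (6) if $\tau$ is below a constant.

Suppose next that $e=1$. Assign the value 0 to all nodes off the selected branch. Since $\mu^{J-1}\le T$, (7) shows that the values at all nodes other than the source copies lie in $[-3T,T]$. The later links therefore contribute at most $16GT\tau^{m+1}$. This is less than (6) if $\tau T$ is below a constant.

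In both cases, $I_i(w)\le b_i$ on $Z$, and $w\le0\le u$ outside $Z$. Proposition 1 gives $w\le u$. At the level-0 node of $Z$ created at time $T$, we obtain $u\ge\varepsilon T-1$. □

We can now answer the question raised in Section 1.

**PROPOSITION 7** (*Main Result*). *Fix a catalog of at least two diameters and an exponent $e\ge1$. There is a constant $c>0$ such that the following hold for all $n\ge2$ and $R\ge2$.*

(a) *If $e>1$, then*
$$c\,\min\{n,\ln R\}\ \le\ \Gamma_e(n,R)\ \le\ \min\{\,n-1,\ 2^e(1+\log_2R)\,\}.$$
*The lower bound already holds for planar networks. In particular, $\Gamma_e(n)=\Theta(n)$.*

(b) *If $e=1$, then*
$$c\,\ln n\ \le\ \Gamma_1(n)\ \le\ 2\ln n .$$

*Proof.* The upper bounds follow by applying Propositions 2 and 3 to a split-pipe design that attains $h^{\rm sp}$.

For $e>1$, the network of Proposition 6 has at most $1+3\bar m=O(T)$ nodes. Its positive demands are distinct numbers $2\tau_0^m$ with $1\le m\le\bar m$. Its spread is therefore at most $\tau_0^{-\bar m}=\exp(O(T))$. We may thus take $T=\lfloor c'\min\{n,\ln R\}\rfloor$, for a constant $c'>0$.

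For $e=1$, the network has at most $1+4\cdot2^{\bar m}$ nodes, and we may take $T=\lfloor c'\ln n\rfloor$.

If $T\ge2/\varepsilon$, Proposition 6 gives $h^{\rm sd}/h^{\rm sp}\ge\varepsilon T/(2U_0)$. The remaining cases are covered by decreasing $c$, since a network with one link has ratio 1. □

Finally, we return to the cost objective. Consider Problem NOP of Sherali and Smith (1997) with one source, level terrain, no existing segments, and no binding upper bounds on the heads. Let the fixed source head equal the common minimum head at the nodes. A design $g$ then costs the price of its pipes plus $c_sh(g)$, where $c_s>0$ is the unit price of added head.

**PROPOSITION 8.** *In this setting, fix a catalog of at least two diameters with positive prices per unit length. Take the supremum, over the networks of Proposition 7 and over $c_s$, of the ratio of the optimal single-diameter cost to the optimal split-pipe cost. This supremum is $\Theta(\min\{n,\ln R\})$ for $e>1$. For $e=1$ and unrestricted spread, it is $\Theta(\ln n)$.*

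*Proof.* Apply Proposition 2 or 3 to an optimal split-pipe design. The cost of the source head grows by at most the factor stated there. The cost of the pipes grows by at most the ratio of the highest to the lowest catalog price, which is a constant.

Conversely, on a fixed network the pipe costs are bounded. The ratio of the optimal costs therefore tends to $h^{\rm sd}/h^{\rm sp}$ as $c_s\to\infty$, and Proposition 7 applies. □

**REMARK 2** (*Relaxations and Feasibility*). Any lower bound for the split-pipe problem, such as the RLT bound, is also valid for the single-diameter problem. For $e>1$, Proposition 8 shows that it can underestimate the single-diameter optimum by a factor $\Omega(n)$, however much one branches on the flows. Likewise, suppose that the source head is fixed. Then a network can have a feasible split-pipe design and yet have no feasible single-diameter design, even after the allowed head loss is multiplied by a factor of order $n$.

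## 6. Summary and Conclusions

We have determined, up to constant factors, the worst-case value of splitting pipes in a single-source network on level terrain. For every exponent above 1 it is linear in the number of nodes, and no finite refinement of the catalog changes this order. In this worst case, using the largest diameter everywhere is as good, up to a constant, as the best single-diameter design. For the linear law the value is logarithmic, and a simple rounding procedure achieves that order.

These are worst-case statements. The constant in the lower bounds depends on the catalog and the exponent, and the examples use link lengths and demands on many scales. For the demands this is unavoidable, since Proposition 2 limits the gap to $O(\log n)$ when their spread is polynomial in $n$.

Two questions remain open. The first is the order of the gap when all link lengths and demands are comparable. The second concerns a fixed source head and a catalog that extends indefinitely, with prices exhibiting economies of scale. Our examples rely on the catalog having a largest diameter, and we do not know whether the gap in pipe cost is bounded in that setting.
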